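# MIXED DERIVATIVES FOR THE α-SUBDIFFERENTIAL: A COUNTEREXAMPLE AND THE SHARP HÖLDER THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p(x,q)$ be the support function of Proudnikov's α-subdifferential $D_\alpha f(x)$ of a Lipschitz function $f$ on $\mathbb R^n$, and let the constant $c$ in its definition exceed 1. It has been asserted that the mixed derivatives $p''_{xq}$ always exist almost everywhere. We show that for every $n\ge2$ they may instead fail to exist almost everywhere. They do exist almost everywhere over each open set on which $f$ is $C^{2,1}$, however irregular $f$ is elsewhere. This covers all Lipschitz semialgebraic functions. Over an open set where $f$ has Hölder smoothness $\sigma\in(1,3)$, the gradient $\nabla_qp$ satisfies at almost every point a Hölder condition in $x$ of order $(\sigma+1)/4$, up to a logarithm. This exponent is best possible for every $n\ge2$. For $n\ge3$ it is best possible even when $f$ has smoothness $\sigma$ on the whole space.

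*2020 Mathematics Subject Classification:* 49J52, 49J53, 26B05.

*Keywords and phrases:* Lipschitz functions, Lipschitz set-valued mappings, support function, generalized matrices, semiconvexity.

## 1. The α-Subdifferential and Its Support Function

The mapping $D_\alpha f$ was introduced in [9] for a Lipschitz function $f:\mathbb R^n\to\mathbb R$. It plays the part of the ε-subdifferential of convex analysis. Fix $\alpha,c>0$. Let $\eta(x)$ consist of the $C^1$ curves
$$r(\tau)=x+\tau g+o(\tau),\qquad |g|=1,\quad |o'(\tau)|\le c,\quad \lim_{\tau\to0}o(\tau)/\tau=0,$$
such that $f$ is differentiable at $r(\tau)$ for almost every (a.e.) $\tau$. Put
$$D_\alpha f(x)=\overline{\rm co}\Big\{\frac1\alpha\int_0^\alpha\nabla f(r(\tau))\,d\tau:\ r\in\eta(x)\Big\},\qquad p(x,q)=\max_{v\in D_\alpha f(x)}v\cdot q .$$
The constant $c$ is common to all curves. **Except in Remark 3.1, we assume that $c>1$.**

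Let $V(x,q)=\partial_qp(x,q)$ be the set where this maximum is attained. If it is one point, we call that point $v(x,q)=\nabla_qp(x,q)$. The matrix $p''_{xq}(x,q)$ is the derivative of $v(\cdot,q)$ at $x$, relative to the set on which $v(\cdot,q)$ is defined.

The generalized matrices of [10] rest on Theorem 2.1 of that paper, quoted there from [8]. It states that $p''_{xq}$ exists a.e. in $\mathbb R^n\times\mathbb R^n$ for every Lipschitz $f$. The same is asserted for all Lipschitz set-valued mappings. We show that these statements are false for $n\ge2$, and we find what replaces them.

- Section 2 proves that $p$ is jointly twice differentiable a.e. over any open set where $f$ is $C^{2,1}$. For lower smoothness $\sigma$ it gives the pointwise Hölder exponent $(\sigma+1)/4$ for $v$, up to a logarithm. For arbitrary Lipschitz $f$ the increment of $v$ is $o(|h|^{1/2})$ a.e.
- Section 3 shows that every Lipschitz convex-valued mapping with values between two balls centered at 0 becomes an α-subdifferential after a change of variables. This gives a function for which the mixed derivatives fail a.e. in both orders, and shows that $o(|h|^{1/2})$ cannot be improved.
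- Section 4 shows that $(\sigma+1)/4$ cannot be increased. In particular, for $n\ge3$ and every $\beta<1$, the existence statement of [10] fails even for $f\in C^{2,\beta}(\mathbb R^n)$.

The later paper [11] obtains generalized matrices by a different route, through Steklov averages. The Rademacher theorems of [5] concern a different, graphical, derivative of set-valued mappings.

Several of our methods come from earlier work. Lemma 2.1 adapts the two-sided variation of trajectories used to prove semiconcavity in optimal control [4]; see [3] for Hölder data. Theorem 2.1(c) is a several-parameter analogue of Krylov's parabolic Alexandrov theorem [7]. Theorem 3.1 is in the spirit of the constructions of prescribed Clarke subdifferentials in [2]. Section 4 uses a barrier of the kind known from dead core problems [12].

Below, $B$ is the closed unit ball, $L$ is a Lipschitz constant of $f$, and $C$ denotes constants that may change from line to line. Replacing $f(x)$ by $f(\alpha x)/\alpha$, we take $\alpha=1$ in all proofs.

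Call a Lipschitz curve $r:[0,1]\to\mathbb R^n$ *admissible* if $|\dot r-g|\le c$ a.e. for some unit vector $g$, and $f$ is differentiable at $r(\tau)$ for a.e. $\tau$. Its *mean* is $\int_0^1\nabla f(r)\,d\tau$. Since $c>1$, an admissible curve may pause at any point where $f$ is differentiable.

**Lemma 1.1.** *The set $D_1f(x)$ is the closed convex hull of the means of the admissible curves starting at $x$.*

**Proof.** We approximate the mean of an admissible curve $r$ by means of curves in $\eta(x)$. Replacing $r(\tau)$ by $r(\lambda\tau)$ with $\lambda<1$ close to 1, we may assume that $|\dot r-g|\le c'<c$.

By the theorems of Lusin and Egorov, there is a compact $K\subset(0,1)$ of measure close to 1 on which $\nabla f(r)$ exists, $\dot r$ is continuous, and the difference quotients of $r$ converge uniformly. Add the isolated point 0 to $K$ and set $\dot r(0)=g$.

Take a continuous $\beta:[0,1]\to[-\varepsilon,1]$ with $\beta(0)=1$, $\beta=0$ on $[1/2,1]$ and $\int\beta=0$. On each bounded complementary interval $(a,b)$ of $K$, let $m$ be the average of $\dot r$, and replace $\dot r$ by
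$$m+(\dot r(a)-m)\,\beta\Big(\frac{\tau-a}{b-a}\Big)+(\dot r(b)-m)\,\beta\Big(\frac{b-\tau}{b-a}\Big).$$
After $\max K$, keep the velocity constant. The new curve is $C^1$, agrees with $r$ on $K$, and has initial velocity $g$. For small $\varepsilon$ its velocity is within $c'+2c\varepsilon<c$ of $g$.

Finally add $\phi(\tau)\xi$ to the curve, where $\phi$ is smooth, vanishes exactly on $K$, and has $\dot\phi(0)=0$. By the theorems of Rademacher and Fubini, the result lies in $\eta(x)$ for a.e. small $\xi\in\mathbb R^n$. Its mean differs from that of $r$ by at most $2L(1-|K|)$. □

The next fact is stated in [9]. We include a proof for our setting.

**Lemma 1.2.** *For all $x,x',q$ we have $|p(x,q)-p(x',q)|\le 4L(c-1)^{-1}|q|\,|x-x'|$.*

**Proof.** Join $x'$ to $x$ by two segments of total length at most $2|x-x'|$. For a.e. choice of their common vertex, $f$ is differentiable a.e. on them. Traverse them with speed $c-1$, which is compatible with every $g$. Then follow any admissible curve from $x$, and stop at time 1. This changes the mean by at most $4L|x-x'|/(c-1)$. □

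For $n=1$ the function $p$ is linear in $q$ on each half-line, so Lemma 1.2 gives the existence of $p''_{xq}$ a.e.

## 2. Existence of the Mixed Derivatives

For $1<\sigma\le3$ write $\sigma=j+\beta$ with $j\in\{1,2\}$ and $0<\beta\le1$, and put ${\rm Lip}_\sigma(U)=C^{j,\beta}_{\rm loc}(U)$. The curves defining $D_\alpha f(x)$ may leave $U$. Nevertheless, smoothness near their starting point is enough for the following estimate.

**Lemma 2.1.** *Let $f$ be Lipschitz on $\mathbb R^n$ and belong to ${\rm Lip}_\sigma(U)$, where $U$ is open. Put $\nu=(\sigma+1)/2$. For $x$ in a compact subset of $U$, all small $h$, and all $q,l$,*
$$p(x+h,q+l)+p(x-h,q-l)-2p(x,q)\ge-C\big(|q||h|^\nu+|h||l|\big).\tag{1}$$

**Proof.** Let $r$ be admissible from $x$, with mean $I$ and velocity $g+w$, $|w|\le c$. Choose $\ell_0\in(0,1/2)$ so that the closed $(2+c)\ell_0$-neighborhood of the compact set lies in $U$. Put
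$$\ell=\ell_0|h|^{2-\nu},\qquad e=\frac h\ell,\qquad a(\tau)=-\frac{w\cdot e}{c^2+w\cdot g},\qquad d=C_1|e|^2,\qquad m_\pm=1\pm a+d .$$
Here $e\to0$ as $h\to0$, and $|a|\le|e|/(c-1)$. By the choice of $a$, the terms of first order cancel in the following difference:
$$c^2m_\pm^2-|\dot r\mp e-m_\pm g|^2\ge2d(c^2-c)-(|e|+|a|+d)^2 .$$
The right side is nonnegative if $C_1$ is large and $h$ is small.

On $[0,\ell]$ consider $r_\pm(\tau)=r(\tau)\pm(1-\tau/\ell)h$, run with the new time element $m_\pm d\tau$. The last inequality says that the new velocities are within $c$ of $g$. Continue both curves along $r|_{[\ell,1]}$. Their durations are $1\pm T+d\ell$, where $T=\int_0^\ell a$. We have $|T|\le C|h|$ and $d\ell\le C|h|^\nu$.

Let $I_\pm$ be the integrals of $\nabla f$ along these curves. Then
$$I_\pm-I=\int_0^\ell\big[m_\pm\nabla f(r_\pm)-\nabla f(r)\big]\,d\tau .$$
Put $\sigma_1=\min\{\sigma-1,1\}$. The first differences of $\nabla f$ occurring here are $O(|h|^{\sigma_1})$, and the symmetric second differences are $O(|h|^{\sigma-1})$. Hence
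$$|I_\pm-I|\le C(\ell|h|^{\sigma_1}+|h|)\le C|h|,$$
$$|I_++I_--2I|\le C\big(\ell|h|^{\sigma-1}+|h|^{1+\sigma_1}+|h|^2/\ell\big)\le C|h|^\nu .$$

It remains to restore the durations, without using any smoothness near the end of $r$. By symmetry assume that $T\ge0$. Delete the last $T+d\ell$ units of time from the plus curve. The deleted arc is a final arc of $r$. Let $\Lambda$ be the average of $q\cdot\nabla f$ over it. The arc contains a point where $\nabla f$ exists and $q\cdot\nabla f\ge\Lambda$. Let the minus curve pause at that point for time $T$, and then delete its last $d\ell$ units of time.

We obtain admissible curves from $x\pm h$. Their means $v_\pm$ satisfy $|v_\pm-I|\le C|h|$ and
$$q\cdot(v_++v_-)\ge q\cdot(I_++I_-)-(T+d\ell)\Lambda+T\Lambda-L|q|d\ell\ge2q\cdot I-C|q||h|^\nu .$$
Add $l\cdot(v_+-v_-)\ge-C|h||l|$ and take the supremum over $r$. □

We use Alexandrov's theorem in the following form (see [1]). A finite convex function $\Psi$ on an open convex set has, at a.e. $z$, a second order Taylor expansion with a symmetric matrix $H$, and
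$$\partial\Psi(z+w)\subset\nabla\Psi(z)+Hw+o(|w|)B .$$

**Theorem 2.1.** *Let $c>1$, let $f$ be Lipschitz on $\mathbb R^n$, and let $U$ be open.*

*(a) If $f\in C^{2,1}_{\rm loc}(U)$, then at a.e. point of $U\times\mathbb R^n$ the function $p$ has a second order Taylor expansion in $(x,q)$, the matrix $p''_{xq}$ exists, and*
$$V(x+h,q+l)\subset v(x,q)+p''_{xq}h+p''_{qq}l+o(|h|+|l|)B .$$

*(b) If $f\in{\rm Lip}_\sigma(U)$ with $1<\sigma<3$, then at a.e. point of $U\times\mathbb R^n$*
$$V(x+h,q)\subset v(x,q)+O\big(|h|^{(\sigma+1)/4}\log(1/|h|)\big)B .$$

*(c) With no smoothness assumption, at a.e. point of $\mathbb R^n\times\mathbb R^n$*
$$V(x+h,q+l)\subset v(x,q)+p''_{qq}l+o(|h|^{1/2}+|l|)B .$$

**Proof.** (a) Here $\nu=2$. By (1), the continuous function $p+C(|x|^2+|q|^2)$ is locally midpoint convex, hence locally convex. Its partial subdifferential in $q$ is the projection of its full subdifferential. Apply Alexandrov's theorem.

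(b) Fix $q$, put $P=p(\cdot,q)$, and work in a ball with closure in $U$. At a point $x$ where $P$ is differentiable, let
$$Q(h)=P(x+h)-P(x)-\nabla P(x)\cdot h .$$
By (1), $Q(h)\ge2Q(h/2)-C|h|^\nu$. Since $\nu>1$, iteration gives $Q(h)\ge-C_2|h|^\nu$. Consequently
$$m_\rho(x):=\frac1{|\rho B|}\int_{\rho B}\big(P(x+h)-P(x)\big)\,dh+C_2\rho^\nu\ge0 .$$
Averaging (1) over a ball of radius $\rho/2$ about $x+h$, we get
$$Q(h)\le2^nm_\rho(x)+C\rho^\nu\qquad(|h|\le\rho/2).$$

Let $\phi\ge0$ be smooth with compact support in our ball. Transferring the average from $P$ to $\phi$ gives $\int\phi\,m_\rho=O(\rho^2)+O(\rho^\nu)$. Hence $\sum_jj^{-2}2^{j\nu}m_{2^{-j}}(x)<\infty$ a.e. It follows that $|Q(h)|\le C|h|^\nu\log^2(1/|h|)$ for a.e. $x$ and small $h$, with $C$ depending on $(x,q)$.

By Fubini's theorem, at a.e. $(x,q)$ this bound holds and $p(x,\cdot)$ has a second order expansion at $q$. Let $w\in V(x+h,q)$. Apply (1) at $(x+h,q+l)$ with increment $(h,-l)$:
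$$2w\cdot l\le2p(x+h,q+l)-2p(x+h,q)\le Q(2h)-2Q(h)+p(x,q+2l)-p(x,q)+C(|h|^\nu+|h||l|).$$
Thus $(w-v(x,q))\cdot l\le C\big(|h|^\nu\log^2(1/|h|)+|l|^2\big)$. Take $l$ in the direction of $w-v(x,q)$, of length $|h|^{\nu/2}\log(1/|h|)$.

(c) By Lemma 1.2, for a.e. $x$ the gradient $\nabla_xp(x,q')$ exists for a.e. $q'$. Fix such an $x$. By the theorems of Egorov and Lusin, a.e. $q$ belongs to, and is a density point of, a set $E$ on which this differentiability is uniform in $q'$ and $\nabla_xp(x,\cdot)$ is continuous. We may also assume that $p(x,\cdot)$ has a second order expansion at $q$, with matrix $H=p''_{qq}$. Put
$$\Psi_t(h,l)=t^{-2}\big[p(x+t^2h,q+tl)-p(x,q)-t\,v(x,q)\cdot l\big].$$

On bounded sets, as $t\to0$, these functions are uniformly bounded, uniformly Lipschitz in $h$, and convex in $l$. They are therefore locally equi-Lipschitz. Their difference from $\nabla_xp(x,q)\cdot h+\frac12Hl\cdot l$ tends to 0 uniformly over bounded $(h,l)$ with $q+tl\in E$. Such $l$ become dense as $t\to0$, so the convergence is locally uniform.

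By convexity, the sets $\partial_l\Psi_t=t^{-1}\big(V(x+t^2h,q+tl)-v(x,q)\big)$ converge to $Hl$ locally uniformly. This is the assertion. □

**Corollary 2.1.** *Let $c>1$. If a Lipschitz function $f$ is $C^{2,1}_{\rm loc}$ outside a closed null set, then $p''_{xq}$ exists a.e. in $\mathbb R^n\times\mathbb R^n$. This applies to every Lipschitz semialgebraic function.*

**Proof.** Use Theorem 2.1(a). A semialgebraic function is $C^3$ outside a closed null set, by $C^3$ cell decomposition [6, Chapter 7]. □

## 3. Prescribed α-Subdifferentials

**Theorem 3.1.** *Let $c>1$. Let $G$ be a mapping from $\mathbb R^n$ to the convex compact subsets of $\mathbb R^n$, Lipschitz in the Hausdorff metric, with $aB\subset G(x)\subset bB$ for some $a,b>0$ and all $x$. Then there are a Lipschitz function $f$ and an increasing Lipschitz homeomorphism $\phi$ of $\mathbb R$, with $\phi'>0$ a.e., such that*
$$D_\alpha f(x)=G\big(\phi(x_1),\dots,\phi(x_n)\big)\qquad\text{for every }x .$$

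**Proof.** *The change of variables.* Choose a sequence $(z_j,q_j)$ dense in $\mathbb R^n\times S^{n-1}$, with distinct $z_j$. Let $B_j$ be an open ball about $z_j$, of radius at most $2^{-j}$, containing no earlier $z_i$. Let $I_j\subset\mathbb R$ be the union of its $n$ coordinate projections. Put
$$m(x)=\inf\big(\{1\}\cup\{2^{-j}:x\in B_j\}\big),\qquad \mu(t)=\inf\big(\{1\}\cup\{2^{-j}:t\in I_j\}\big).$$
Then $\mu(x_i)\le m(x)$ for all $i$. Since $\sum|I_j|<\infty$, we have $\mu>0$ a.e., and $\mu=1$ outside a set of finite measure.

Let $L_G>0$ be a Lipschitz constant of $G$, and set
$$\phi(t)=\frac a{L_G(1+c)}\int_0^t\mu,\qquad K(x)=G\big(\phi(x_1),\dots,\phi(x_n)\big).$$
Let $s(x,q)$ be the support function of $K(x)$. If $|q|=1$ and $r$ is a curve from $x$ with $|\dot r|\le1+c$, the change of variables formula gives
$$s(r(\tau),q)\le s(x,q)+a\int_0^1m(r)\qquad(0\le\tau\le1).\tag{2}$$

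*The function.* Choose $w_j\in K(z_j)$ with $w_j\cdot q_j=s(z_j,q_j)$. Starting from $f_0=0$, we construct smooth $f_j$ such that $f_j-f_{j-1}$ has compact support in $B_j$ and
$$|f_j-f_{j-1}|\le2^{-j}\,{\rm dist}(\cdot,\mathbb R^n\setminus B_j),\qquad\nabla f_j(x)\in(1-2^{-j})K(x),\qquad\nabla f_j(z_j)=(1-2^{1-j})w_j .$$
Put $d=(1-2^{1-j})w_j-\nabla f_{j-1}(z_j)$ and
$$f_j(x)=f_{j-1}(x)+\chi(|x-z_j|)\,d\cdot(x-z_j).$$
Here $0\le\chi\le1$, $\chi=1$ near 0, and $|t\chi'(t)|\le\varepsilon$. Logarithmic cutoffs with these properties exist with arbitrarily small support.

When $\varepsilon$ and the support are small, $\nabla f_j$ on that support is as close as we wish to the segment from $\nabla f_{j-1}(z_j)$ to $(1-2^{1-j})w_j$. This segment lies in $(1-2^{1-j})K(z_j)$, so its $2^{-j}a$-neighborhood lies in $(1-2^{-j})K(z_j)$. Since $K$ is continuous, all the requirements can be met.

The limit $f=\lim f_j$ is $b$-Lipschitz. Suppose that $x\notin B_i$ for all $i>j$. Each difference $f_i-f_{i-1}$ with $i>j$ vanishes near $x$ and is bounded at $x'$ by $2^{-i}|x'-x|$. Therefore $\nabla f(x)$ exists and equals $\nabla f_j(x)$. In particular, $\nabla f(z_j)=(1-2^{1-j})w_j$. Moreover, wherever $\nabla f$ exists,
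$$q\cdot\nabla f(x)\le s(x,q)-a\,m(x)\qquad(|q|=1).\tag{3}$$
For $m(x)>0$ this follows from what was just proved. For $m(x)=0$ it follows from the inequality $f(x+tq)-f(x)\le\int_0^ts(x+\tau q,q)\,d\tau$, inherited from the $f_j$.

Integrating (3) along an admissible curve and using (2), we get $p\le s$. The constant curve at $z_j$ gives $p(z_j,q_j)\ge(1-2^{1-j})s(z_j,q_j)$. Density and Lemma 1.2 now give $p=s$. □

From now on we write $\vartheta(q)=q_1/|q|$. The vector $\nabla\vartheta(q)$ is orthogonal to $q$, and it is nonzero for $q\notin\mathbb Re_1$.

**Theorem 3.2.** *Let $c>1$ and $n\ge2$, and let $\varpi$ be a positive function with $\varpi(t)=o(\sqrt t)$ as $t\to0$. There is a Lipschitz function $f$ for which $v(x,q)$ is defined whenever $q\ne0$, and for a.e. $x$ and every $q\notin\mathbb Re_1$*
$$\limsup_{t\to0}\frac{|v(x+te_1,q)-v(x,q)|}{\varpi(|t|)}=\infty .$$
*At these points neither $\partial_{x_1}\nabla_qp$ nor $\nabla_q\partial_{x_1}p$ exists.*

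**Proof.** We may assume that $\varpi(t)\ge t$. Put $\varepsilon_k=\varepsilon10^{-k}$. Choose $\delta_k\in(0,1)$ decreasing to 0 so fast that
$$\pi\delta_k\sum_{j<k}\frac{\varepsilon_j}{\delta_j}\le\frac{\varepsilon_k}4,\qquad\sup_{0<t\le k\delta_k^2}\varpi(t)\le\frac{\varepsilon_k\delta_k}k .\tag{4}$$
Consider the series of Weierstrass type
$$s(\xi,q)=|q|\Big(1+\sum_{k\ge1}\varepsilon_k\delta_k^2\cos\Theta_k\Big),\qquad\Theta_k=\frac\xi{\delta_k^2}+\frac{\vartheta(q)}{\delta_k}.$$
On the unit sphere, $s(\xi,\cdot)-1$ has $C^2$ norm $O(\varepsilon)$, and $|\partial_\xi s|\le\varepsilon$. For small $\varepsilon$, therefore, $s(x_1,\cdot)$ is the support function of a mapping $G$ as in Theorem 3.1. We obtain $f$ with $p(x,q)=s(\phi(x_1),q)$.

The component of $\nabla_qs$ orthogonal to $q$ is $-|q|\Sigma_1\nabla\vartheta$, and $\partial_\xi s=-|q|\Sigma_0$, where
$$\Sigma_1=\sum\varepsilon_k\delta_k\sin\Theta_k,\qquad\Sigma_0=\sum\varepsilon_k\sin\Theta_k .$$
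A suitable change of $\xi$ by at most $\pi\delta_k^2$ changes $\sin\Theta_k$ by at least 1. By (4), the earlier terms of $\Sigma_1$ change by at most $\frac14\varepsilon_k\delta_k$. The later ones change by at most $\frac29\varepsilon_k\delta_k$. So $\Sigma_1$ changes by at least $\frac12\varepsilon_k\delta_k$.

If $\phi'(x_1)>0$, the corresponding change of $x_1$ is $O(\delta_k^2)$. The second inequality in (4) gives the infinite upper limit. Since $\varpi(t)\ge t$, the derivative $\partial_{x_1}\nabla_qp$ does not exist.

In the same way, a change of $\vartheta$ by at most $\pi\delta_k$ changes $\Sigma_0$ by at least $\varepsilon_k/2$. By (4), $\varepsilon_k/\delta_k\to\infty$. Hence $\partial_{x_1}p=-\phi'(x_1)|q|\Sigma_0$ is not differentiable in $q$. □

**Remark 3.1.** In dimension at least 3 the counterexample exists for every $c>0$. It also survives the uniformity condition of [11], in which all curves obey $|o(\tau)|\le\tau\epsilon(\tau)$ for one positive nondecreasing function $\epsilon$.

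Indeed, the construction of $f$ and the estimates (2) and (3) do not use $c>1$. Put $\tilde f(x,x_{n+1})=f(x)$. These estimates give $D_1\tilde f\subset K(x)\times\{0\}$. For the reverse inclusion use the curves
$$\big(x+\beta(\tau)(z_j-x)+\beta_1(\tau)\xi,\ x_{n+1}+\tau\big).$$
Here $\beta$ is smooth, vanishes near 0, and equals 1 for $\tau\ge\tau_0$. The function $\beta_1$ is smooth, positive on $(0,\tau_0)$, zero elsewhere, and at most $\tau\epsilon(\tau)$. For $z_j$ close to $x$ and a.e. small $\xi$, these curves meet all the conditions. Their means are within $2L\tau_0$ of $(\nabla f(z_j),0)$. Letting $(z_j,q_j)\to(x,q)$ and then $\tau_0\to0$ gives $D_1\tilde f=K(x)\times\{0\}$.

## 4. Sharpness of the Exponent

**Theorem 4.1.** *Let $c>1$, $1<\sigma<3$ and $(\sigma+1)/4<\gamma\le1$. Put $U=\mathbb R^n$ if $n\ge3$, and $U=\{x_1<0\}$ if $n=2$. There is a Lipschitz function $f$ on $\mathbb R^n$, belonging to ${\rm Lip}_\sigma(U)$, with the following property. For all $(x,q)$ in a subset of $U\times\mathbb R^n$ of positive measure, there are points $x^k\to x$ such that $v(x,q)$ and $v(x^k,q)$ are defined and*
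$$\limsup_{k\to\infty}\frac{|v(x^k,q)-v(x,q)|}{|x^k-x|^\gamma}=\infty .$$
*In particular, $p''_{xq}$ does not exist on this set.*

We perturb $f$ over the gaps of a Cantor set in one variable $y$, and put a penalty $W(y)$ on both sides of each perturbation. The penalty keeps optimal curves from moving in $y$. Nearby starting points then lead to different optimization problems.

**The common construction.** Starting from $[0,1]$, at step $k\ge1$ remove from the middle of each of the $2^{k-1}$ remaining intervals an open gap of length $h_k=2^{-k}k^{-2}$. The removed lengths add up to $\pi^2/12<1$. The resulting Cantor set $S$ has positive measure in every neighborhood of 0. Every point of $S$ is within $2^{-k}$ of the center of a gap of generation $k$.

Fix $\mu$ with $(\sigma+1)/4<\mu<\gamma$, and put
$$\delta_k=2^{-\lfloor\mu k\rfloor},\qquad A_k=\delta_k^2/k,\qquad H_k=\delta_k^4/h_k^2 .$$
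The numbers $1/\delta_k$ run through all powers of 2, and $|\cos\xi|<1/2$ implies $|\cos2\xi|>1/2$. Hence, for every real $\xi$,
$$|\cos(\xi/\delta_k)|\ge1/2\quad\text{for infinitely many }k.\tag{5}$$

Take smooth $\chi,\tilde\chi:\mathbb R\to[0,1]$ supported in $(-1/3,1/3)$, with $\chi=1$ and $\tilde\chi=0$ near 0, and $\tilde\chi=1$ on the support of $\chi'$. In all sums below, $I$ runs over the gaps of generation $k=k(I)\ge k_0$, and $y_I$ is the center of $I$. Put
$$\chi_I(y)=\chi\Big(\frac{y-y_I}{h_k}\Big),\qquad W(y)=\sum_IH_k\,\tilde\chi\Big(\frac{y-y_I}{h_k}\Big).$$
We have $A_k/h_k=\sqrt{H_k}/k$ and $h_k\le\delta_k$. For any $\varepsilon>0$, a large $k_0$ therefore gives
$$A_k|\chi_I'|\le\varepsilon\sqrt W,\qquad A_k\delta_k|\chi_I'|\le W/2 .\tag{6}$$

Choose $\sigma'$ with $\sigma<\sigma'<4\mu-1$. Since $4\mu-1<3\mu$,
$$H_k\le Ch_k^{\sigma'-1},\qquad A_k\delta_k\le Ch_k^{\sigma'} .\tag{7}$$
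If a function has derivatives of orders $j=1,2,3$ bounded by $Ch_k^{\sigma'-j}$, then by interpolation its gradient has Hölder norm of order $\sigma-1$ at most $Ch_k^{\sigma'-\sigma}$. These bounds are summable in $k$. Grouping the gaps by generation, we see that $\int_0^yW\in{\rm Lip}_\sigma$.

**Proof of Theorem 4.1 for $n=2$.** Write $x=(t,y)$. For large $k_0$, the functions
$$\Lambda_0(q)=|q|,\qquad\Lambda_k(q)=|q|\big(1+A_k\sin(\vartheta(q)/\delta_k)\big)\quad(k\ge k_0)$$
are convex and lie between $|q|/2$ and $2|q|$.

For each $I$ choose two sequences of small discs in $\{t>0,\ W=0\}$, with all discs pairwise disjoint. The first sequence lies where $\chi_I=1$ and converges to $(0,y_I)$; assign $\Lambda_{k(I)}$ to it. The second lies over the part of $I$ where $\chi_I=0$ and converges to $(0,y_I+0.4h_k)$; assign $\Lambda_0$ to it.

On a disc with center $\bar x$ and assigned function $\Lambda_j$, put $f_1(x)=\min\{0,\Lambda_j(x-\bar x)-\rho\}$, with $\rho>0$ so small that the support is inside the disc. Put $f_1=0$ elsewhere, and let
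$$f=f_1-\int_0^yW .$$
Then $f$ is Lipschitz and belongs to ${\rm Lip}_\sigma(U)$. A point where $f_1=0$ is a maximum of $f_1$, so $\nabla f_1$ vanishes there if it exists. Where $f_1<0$ we have $q\cdot\nabla f_1\le\Lambda_j(q)$, with equality if $x-\bar x$ is a positive multiple of $q$.

Fix a unit vector $q$ with $q_2>1/2$, and put $\Lambda(y)=1+\sum_I\chi_I(y)A_k\sin(\vartheta(q)/\delta_k)$. Then
$$q\cdot\nabla f\le\Lambda(y)\,\mathbf 1_{\{t>0,\,W=0\}}-W/2,\qquad|\Lambda'|\le\varepsilon\sqrt W .$$
Let $-1<t_0<0$, and let $y_0$ be a point of $S$ or a center $y_I$. We claim that
$$p((t_0,y_0),q)=\Big(1-\frac{|t_0|}{1+c}\Big)\Lambda(y_0).\tag{8}$$

For the lower bound, move horizontally to $(0,y_0)$ with speed $1+c$. Pass to a suitable point of an arbitrarily near disc, as in Lemma 1.2, and stay there.

For the upper bound, we need only consider curves that reach $t=0$. Let $Y$ be the set of times at which $t\le0$ or $W>0$. Then
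$$|t_0|\le\int_Y|\dot t|\le(1+c)|Y|-\frac1{2(1+c)}\int_Y\dot y^2,\qquad\Lambda(y(\tau))\le\Lambda(y_0)+\varepsilon\int_Y\sqrt W|\dot y| .$$
Thus $\int q\cdot\nabla f(r)$ is at most the right side of (8) minus
$$\int_Y\Big(\frac{\dot y^2}{4(1+c)^2}-\varepsilon\sqrt W|\dot y|+\frac W2\Big).$$
The integrand is nonnegative for small $\varepsilon$. This proves (8).

Take $x=(t_0,y_0)$ with $y_0\in S$, and $x^k=(t_0,y_I)$, where $I$ has generation $k$ and $|y_I-y_0|\le2^{-k}$. By (8) and homogeneity,
$$|v(x^k,q)-v(x,q)|\ge\tfrac12|\nabla\Lambda_k(q)-\nabla\Lambda_0(q)|\ge\frac{\delta_k}{2k}\,|\cos(\vartheta(q)/\delta_k)|\,|\nabla\vartheta(q)| .$$
The result follows from (5) and $\mu<\gamma$. □

**Proof of Theorem 4.1 for $n\ge3$.** Denote the first three coordinates by $(t,z,y)$.

*Step 1. The function.* Choose an even integer $m$ so large that $\kappa=2/(m-2)$ and $\beta=1/(1+2\kappa)$ satisfy
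$$\mu/\beta<\gamma,\qquad\beta>\max\{1/2,\ \sigma-2\}.$$
Put $M=10^4$ and
$$Z(s)=\frac1M\int_0^s\min\{1,{\rm dist}(s',S)\}^\kappa\,ds' .$$
Every interval of length $\ell\le1$ contains an interval of length at least $\ell/(C\log^2(2/\ell))$ that misses $S$. So $Z$ increases by at least $\ell^{1+2\kappa}/C$ over it. For $s\in S$ we also have $|Z(s')-Z(s)|\le|s'-s|^{1+\kappa}$. Hence the increasing function $R=Z^{-1}$ satisfies, on bounded sets,
$$M|z-z'|\le|R(z)-R(z')|\le C|z-z'|^\beta,\tag{9}$$
$$|R(z)-s|\ge|z-Z(s)|^{1-2/m}\qquad(s\in S).\tag{10}$$

Let $\varphi''=-R$. Take a nonzero smooth $\lambda:\mathbb R\to[0,1]$ supported in $\big(\frac{1+c}3,\frac{2(1+c)}3\big)$. Define
$$\psi_k(t,z)=A_k\delta_k\,\lambda(t)\cos(z/\delta_k),\qquad f=tz+\varphi(z)+\sum_I\chi_I(y)\psi_k(t,z)-\int_0^yW .$$
By (7) and (9), $f\in{\rm Lip}_\sigma(\mathbb R^n)$. We use only starting points with $|x|\le2$. Multiplying $f$ by a smooth cutoff equal to 1 on $(4+c)B$ makes it Lipschitz and changes nothing below.

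*Step 2. Reduction to a plane.* Let $q=(\theta,1,b,\dots)$ with $|\theta|\le1$ and $1\le b\le2$. Put
$$u^0=t+\theta z+\varphi'(z),\qquad E_k=\theta\,\partial_t\psi_k+\partial_z\psi_k,\qquad u^{[y]}=u^0+\sum_I\chi_I(y)E_k .$$
We have $|E_k|+|\partial_tE_k|\le CA_k$. By (6), for large $k_0$,
$$q\cdot\nabla f\le u^{[y]}-W/2,\qquad\partial_tu^{[y]}\ge1/2,\qquad|\partial_yu^{[y]}|\le C\varepsilon\sqrt W .$$
Let $x=(t_0,z_0,y_0,\dots)$, where $y_0$ is a point of $S$ or a center $y_I$. On the hyperplane $y=y_0$ we have $q\cdot\nabla f=u^{[y_0]}$.

Let $r$ be an admissible curve from $x$ with velocity $g+w$. Let $\tilde r$ start at $x$ and move only in $(t,z)$, with the same $z(\tau)$ and with $t$-velocity $\sqrt{1-g_z^2}+\sqrt{c^2-w_z^2}$. This curve is admissible. Its $t$-velocity exceeds that of $r$ by at least
$$\frac{g_y^2}2+\frac{w_y^2}{2c}\ge\frac{\dot y^2}{2(1+c)} .$$
Consequently
$$\int_0^1u^{[y_0]}(\tilde r)-\int_0^1q\cdot\nabla f(r)\ge\int_0^1(1-\tau)\Big(\frac{\dot y^2}{4(1+c)}-C\varepsilon\sqrt W|\dot y|+\frac W2\Big)d\tau\ge0$$
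for small $\varepsilon$.

So $p(x,q)$ is the supremum of $\int_0^1u(r)$ over admissible curves in the $(t,z)$-plane. Here $u=u^0$ if $y_0\in S$, and $u=u^0+E_k$ if $y_0=y_I$. The mean of any maximizing curve belongs to $V(x,q)$.

*Step 3. The planar problem.* Allow all controls $|g|\le1$, $|w(\tau)|\le c$. They form a convex, weakly compact set, so a maximizer exists. Along it put
$$P(\tau)=\int_\tau^1\nabla u(r),\qquad\bar P=\int_0^1P .$$
The first variation is $\bar P\cdot\delta g+\int P\cdot\delta w$, and the $t$-component of $P$ is positive. Hence
$$g=\bar P/|\bar P|,\qquad w=cP/|P| .\tag{11}$$
In particular $|g|=1$, so the maximizer is admissible.

Let $P_z$ be the $z$-component of $P$. Put
$$\omega=\frac{P_z}{1-\tau},\qquad\bar\omega=2\int_0^1(1-\tau)\omega,\qquad N(\omega)=\frac\omega{\sqrt{1+\omega^2}} .$$
Then (11) gives
$$\dot z=N(\bar\omega)+cN(\omega)+e(\tau),\qquad\big((1-\tau)\omega\big)'=-\partial_zu(r).\tag{12}$$
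For $u=u^0$ we have $e=0$ and $g_z=N(\bar\omega)$. For $u=u^0+E_k$ we have $\partial_tu=1+O(A_k)$, so $e$ is continuous and $O(A_k)$.

Let $r^0$, with controls $g^0,w^0$, satisfy (11) for $u^0$. By (9), $u^0$ is concave, and strongly concave in $z$. Also $|P|\ge1-\tau$ and $|\bar P|\ge1/2$. Every competitor $r$ therefore satisfies
$$\int_0^1\big(u^0(r^0)-u^0(r)\big)\ge\frac M2\|z-z^0\|_2^2+\frac14|g-g^0|^2+\frac1{2c}\int_0^1(1-\tau)|w-w^0|^2 .\tag{13}$$
Thus $r^0$ is the unique maximizer, and $g^0$ and $r^0$ (in the uniform norm) depend continuously on $(t_0,z_0,\theta)$. When these parameters vanish, $r^0=((1+c)\tau,0)$ and $g^0=(1,0)$. We keep the parameters in a small neighborhood of 0. In particular, $|R(z^0)-\theta|\le1/2$ and $|\omega^0|\le1/2$.

Define $\omega^*$, $s$ and $z^*$ by
$$g^0_z+cN(\omega^*)=0,\qquad s=\theta-\omega^*,\qquad z^*=Z(s).$$
All three are continuous in the parameters and vanish at 0. Adding (13) for two values of $\theta$ gives
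$$M\|\Delta z\|_2^2+\tfrac12|\Delta g|^2\le|\Delta\theta|\,\|\Delta z\|_2,$$
whence $|\Delta g|\le|\Delta\theta|/\sqrt{2M}$. So the difference quotients of $s$ in $\theta$ lie in $[1/2,3/2]$. Since $S$ has positive measure near 0, the set of $(t_0,z_0,\theta)$ with $s\in S$ has positive measure in every neighborhood of 0. We consider only such parameters.

*Step 4. The unperturbed curve has $z^0=z^*$ on $[1/4,3/4]$.* By (12),
$$\dot z^0=c\big(N(\omega^0)-N(\omega^*)\big),\qquad R(z^0)-s=(1-\tau)\dot\omega^0-(\omega^0-\omega^*).$$
Choose $\eta_0>0$ with $3m^2\eta_0^{2/m}\le1$. Shrinking the neighborhood of parameters, we may assume that $|z^0-z^*|<\eta_08^{-m}$. Fix $\tau_0\in[1/4,3/4]$ and put $\Pi(\tau)=\eta_0(\tau-\tau_0)^m$.

Suppose that $z^0-z^*-\Pi$ has a positive maximum on $[0,7/8]$. It is attained at an interior point, where $\dot z^0=\dot\Pi$ and $\ddot z^0\le\ddot\Pi$. Since $N'\ge1/3$ on $[-1,1]$, at that point
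$$R(z^0)-s\le3(\ddot\Pi+|\dot\Pi|)\le3m^2\eta_0|\tau-\tau_0|^{m-2}\le\Pi^{1-2/m}.$$
This contradicts (10), because $z^0-z^*>\Pi$. Hence $z^0(\tau_0)\le z^*$. The opposite inequality follows by symmetry.

*Step 5. Response to the perturbation.* Let $r^1=(t^1,z^1)$ be a maximizer for $u^0+E_k$ from the same point $(t_0,z_0)$. The left side of (13) for $r=r^1$ is at most $CA_k$. So $r^1\to r^0$ uniformly as $k\to\infty$, and
$$|r^1-r^0|\le C\sqrt{A_k}=o(\delta_k)\quad\text{on }[0,3/4].$$
Moreover, $\lambda(t^1(\tau))$ vanishes outside $[1/4,3/4]$. Put
$$F(\tau)=\partial_zE_k(r^1(\tau))=-\frac{\delta_k}k\,\lambda(t^1)\cos(z^1/\delta_k)+O(A_k).$$
By (5), we may take arbitrarily large $k$ with $|\cos(z^*/\delta_k)|\ge1/2$. Suppose that this cosine is negative; otherwise reverse the signs of $F$ and of all the differences below. Step 4 then gives
$$F\ge-CA_k,\qquad\int_0^1\tau F\,d\tau\ge\frac{\delta_k}{Ck}.\tag{14}$$

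With $e$ the error in (12) for $r^1$, put
$$\zeta=z^1-z^0-\int_0^\tau e,\qquad\rho=R(z^1)-R(z^0),\qquad d=N(\bar\omega^1)-N(\bar\omega^0),$$
$$a(\tau)=c\int_0^1N'\big(\omega^0+\xi(\omega^1-\omega^0)\big)\,d\xi,\qquad\Gamma=\frac{1-\tau}a .$$
For large $k$, (12) gives $|\omega^i|\le1$ and $(1-\tau)|\dot\omega^i|\le2$ for $i=0,1$. Since $|N''|\le1$, we get $c/3\le a\le c$ and $(1-\tau)|\dot a|\le2c$. Hence $|\dot\Gamma|\le21$.

Subtracting the two systems (12), we obtain
$$(1-\tau)(\omega^1-\omega^0)=\Gamma(\dot\zeta-d),\qquad(\Gamma\dot\zeta)'=\rho-F+d\,\dot\Gamma .\tag{15}$$
Here $\zeta(0)=0$, $\Gamma(1)=0$, and $\dot\zeta$ is bounded. Thus $\int\Gamma\dot\zeta=-\int\dot\Gamma\zeta$. By the mean value theorem, $d=a_0\int\Gamma(\dot\zeta-d)$ for some $a_0\in(0,2]$. It follows that
$$|d|\le42\|\zeta\|_1,\qquad|d\,\dot\Gamma|\le\frac M4\|\zeta\|_1 .$$

We claim that $\zeta\ge-\frac14\|\zeta\|_1-C'A_k$ for a large constant $C'$. On the set where this fails, (9), (14) and (15) give $(\Gamma\dot\zeta)'<0$. But on a component of that set, $\Gamma\dot\zeta\le0$ at the left end and $\Gamma\dot\zeta\ge0$ at the right end, even if the right end is 1. This contradiction proves the claim. Therefore
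$$\int_0^1\zeta\ge\tfrac12\|\zeta\|_1-CA_k .\tag{16}$$

Next, multiply the differential equation in (15) by $\tau$ and integrate. By (9) and Jensen's inequality,
$$\int_0^1\tau F=\int_0^1\tau\rho+d\int_0^1\tau\dot\Gamma-\int_0^1\dot\Gamma\zeta\le C\big(\|\zeta\|_1+A_k\big)^\beta .$$
Since $\beta>1/2$, we have $A_k=o\big((\delta_k/k)^{1/\beta}\big)$. With (14) and (16) this yields, for infinitely many $k$,
$$\Big|\int_0^1(z^1-z^0)\Big|\ge C^{-1}(\delta_k/k)^{1/\beta}.\tag{17}$$

*Step 6. Conclusion.* Take $y_0\in S$. Let $x^k$ be obtained from $x$ by replacing $y_0$ with a center $y_I$ of generation $k$ such that $|y_I-y_0|\le2^{-k}$. The pairs $(x,q)$ considered above, together with positive multiples of $q$, form a set of positive measure. For each $x$, discard the null set of $q$ at which one of the convex functions $p(x,\cdot)$, $p(x^k,\cdot)$ is not differentiable.

By Step 2, the first coordinates of $v(x,q)$ and $v(x^k,q)$ are $\int z^0$ and $\int z^1+O(A_k\delta_k)$. The theorem follows from (17) and $\mu/\beta<\gamma$. □

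**Remark 4.1.** For $c>1$ and $n\ge2$, Theorems 2.1 and 4.1 identify $C^{2,1}$ as the exact threshold, in the scale ${\rm Lip}_\sigma(U)$, for the existence of $p''_{xq}$ a.e. over $U$. We have not determined the threshold for convex $f$, for $c\le1$, or for $n=2$ when smoothness is imposed on the whole plane. We do not claim that the logarithm in Theorem 2.1(b) is optimal.

## References

[1] D. Azagra, A. Cappello and P. Hajłasz, A geometric approach to second-order differentiability of convex functions, arXiv:2303.06265.

[2] J. M. Borwein, W. B. Moors and X. Wang, Generalized subdifferentials: a Baire categorical approach, Trans. Amer. Math. Soc. 353(10) (2001), 3875-3893.

[3] P. Cannarsa and P. Cardaliaguet, Regularity results for eikonal-type equations with nonsmooth coefficients, arXiv:1103.4454.

[4] P. Cannarsa and C. Sinestrari, Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control, Birkhäuser, 2004.

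[5] A. Daniilidis and M. Quincampoix, Extending Rademacher theorem to set-valued maps, arXiv:2212.06690.

[6] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[7] N. V. Krylov, Nonlinear Elliptic and Parabolic Equations of the Second Order, Reidel, 1987.

[8] I. M. Proudnikov, The Clarke subdifferential for Lipschitz set-valued mappings, Cybernetics 1 (1992), 176-180.

[9] I. M. Proudnikov, New constructions for local approximation of Lipschitz functions. I, II, Nonlinear Analysis 54(3) (2003), 373-390; 66(7) (2007), 1443-1453.

[10] I. M. Proudnikov, Generalized matrices for Lipschitz functions, J. Math. Sci. Adv. Appl. 4(2) (2010), 227-244.

[11] I. M. Prudnikov, The subdifferentials of the first and second orders for Lipschitz functions, arXiv:1307.6015.

[12] P. Pucci and J. Serrin, The Maximum Principle, Birkhäuser, 2007.
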